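\documentclass[10pt]{amsart}
\usepackage{amsfonts,amssymb}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\ku}{\overline{\kappa}}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}

\title[A Brownian bridge criterion for Gaussian maxima]{A Brownian Bridge Criterion for Maxima of Triangular Arrays of Multivariate Gaussian Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Hashorva, Peng and Weng (2015) found the limit of the componentwise maxima of a triangular array of stationary multivariate Gaussian sequences. They assumed H\"usler--Reiss scaling at fixed lags, a Berman-type condition at long lags, and a summability condition in between. Keeping assumptions of the first two kinds, we replace the third by a much weaker one, which asks a Brownian bridge to stay below a barrier built from the correlations. Suppose in addition that the autocorrelations are nonnegative and nonincreasing up to $O(1/\ln n)$. Then their limit holds with positive extremal indices if and only if each component satisfies the bridge condition and no cross-correlation is $1-O(1/\ln n)$ at diverging lags. For these monotone arrays, with the same restriction on cross-correlations, we also find all subsequential limits under the classical normalization when the bridge condition fails. In dimension one the extremal index is multiplied by a bridge probability; in higher dimensions truncated H\"usler--Reiss laws can appear.

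\section{Introduction}

The maximum of $n$ independent standard normal variables stays below
\[
u_n(x)=b_n+\frac{x}{a_n},\qquad a_n=\sqrt{2\ln n},\qquad b_n=a_n-\frac{\ln(4\pi\ln n)}{2a_n},
\]
with probability tending to $\exp(-e^{-x})$. For independent normal pairs with correlation $\rho(n)$, H\"usler and Reiss (1989) showed that the two maxima remain dependent in the limit if $(1-\rho(n))\ln n$ has a finite limit. Hsing, H\"usler and Reiss (1996) applied this scaling to the autocorrelations of a stationary array. They obtained the limit $\exp(-\theta e^{-x})$, where the extremal index $\theta$ accounts for clusters of high values. French and Davis (2013) extended their result to lattice fields, and Hashorva and Weng (2013) studied bivariate arrays without clustering in time.

Hashorva, Peng and Weng (2015) allowed for both kinds of dependence. For each $n$ let $(X^{(1)}_{n,k},\ldots,X^{(d)}_{n,k})$, $k\in\Z$, be a stationary centered Gaussian sequence with unit variances, and put
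\[
\rho_{ij}(s,n)=\E X^{(i)}_{n,0}X^{(j)}_{n,s},\qquad
P_n(\x)=\PP\Bigl(\max_{1\le k\le n}X^{(i)}_{n,k}\le u_n(x_i),\ 1\le i\le d\Bigr).
\]
They assumed that $\rho_{ij}(s,n)$ is even in $s$ and that $(1-\rho_{ij}(s,n))\ln n$ has a limit in $[0,\infty]$, which is positive for $s\ne0$. They further assumed that, for some $l_n=o(r_n)$ and $r_n=o(n)$,
\begin{gather}
\lim_{n\to\infty}\frac{n^2}{r_n}\sum_{i,j=1}^d\sum_{s=l_n}^n|\rho_{ij}(s,n)|\exp\Bigl(-\frac{2\ln n-\ln\ln n}{1+|\rho_{ij}(s,n)|}\Bigr)=0,\label{old1}\\
\lim_{m\to\infty}\limsup_{n\to\infty}\sum_{i,j=1}^d\sum_{s=m}^{r_n}h_n(\rho_{ij}(s,n))=0,\qquad
h_n(\rho):=n^{-\frac{1-\rho}{1+\rho}}\frac{(\ln n)^{-\rho/(1+\rho)}}{\sqrt{1-\rho^2}}.\label{old2}
\end{gather}
Their conclusion, with functions $\vartheta_i$ recalled in Section 2, is
\begin{equation}\label{limit}
\lim_{n\to\infty}P_n(\x)=\exp\Bigl(-\sum_{i=1}^d\vartheta_i(\x)e^{-x_i}\Bigr),\qquad \x\in\R^d.
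\end{equation}

Condition \eqref{old2} bounds the expected number of pairs of exceedances at intermediate distances. This expectation can be inflated by events that are too rare to affect the maxima. It is therefore natural to ask when exactly \eqref{limit} holds, and what replaces it otherwise. We weaken \eqref{old2} for general arrays. For arrays with monotone autocorrelations that satisfy a weak form of \eqref{old1}, we find a necessary and sufficient condition for \eqref{limit} with positive extremal indices. Under a mild restriction on their cross-correlations we also identify all other subsequential limits of $P_n$.

The answer is suggested by work on hierarchical and log-correlated models. There the correlation at distance $n^\alpha$ becomes critical at $1-\alpha$, whereas \eqref{old2} already fails above $(1-\alpha)/(1+\alpha)$. Bovier and Hartung (2015) and Fels and Hartung (2019) treated fixed covariance profiles strictly below the critical line, for variable speed branching Brownian motion and for the scale-inhomogeneous free field, respectively. Ding, Roy and Zeitouni (2017) treated fields on that line. Bovier and Hartung (2020) and Alban, Bovier, Gros and Hartung (2024) found the change of centering for branching Brownian motions whose profiles approach it. The closest predecessor of our factor $\kappa$ is the Gaussian probability that multiplies the intensity of extremes in borderline generalized random energy models with finitely many levels; see Bovier and Kurkova (2004). Here the profile may depend on $n$ in an arbitrary way, no branching structure is assumed, and the observations are vectors. Other forms of strong dependence were studied recently by Heiny, Jiang, Pham and Qi (2026) and by Li and Muirhead (2026).

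The results and three examples are stated in Section 2. Section 3 contains the proofs.

\section{Main results}

We keep the notation above, but do not require $\rho_{ij}(s,n)$ to be even in $s$. Our standing assumptions are
\begin{equation}\label{A}
\delta_{ij}(s,n):=(1-\rho_{ij}(s,n))\ln n\to\delta_{ij}(s)\in[0,\infty],\qquad s\in\Z,\ 1\le i,j\le d,
\end{equation}
and, for some positive integers $l_n=o(n)$,
\begin{equation}\label{B}
\lim_{n\to\infty}n\sum_{i,j=1}^d\ \sum_{l_n\le|s|\le n}|\rho_{ij}(s,n)|\exp\Bigl(-\frac{2\ln n-\ln\ln n}{1+|\rho_{ij}(s,n)|}\Bigr)=0 .
\end{equation}
Condition \eqref{B} is \eqref{old1} without the factor $n/r_n$. It holds if $\max_{i,j}\max_{l_n\le|s|\le n}|\rho_{ij}(s,n)|\ln n\to0$.

Let $T_i=\{(s,j):\delta_{ij}(s)<\infty\}$, and let $\xi^{(i)}$ be a Gaussian process on $T_i$ with
\begin{equation}\label{xi}
\E\xi^{(i)}_{s,j}=-2\delta_{ij}(s),\qquad
\mathrm{Cov}\bigl(\xi^{(i)}_{s,j},\xi^{(i)}_{s',j'}\bigr)=2\bigl(\delta_{ij}(s)+\delta_{ij'}(s')-\delta_{jj'}(s'-s)\bigr).
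\end{equation}
With an independent unit exponential variable $A$, define
\[
\mathcal E_i(\x)=\bigl\{A+\xi^{(i)}_{s,j}\le x_j-x_i\ \text{ for all }(s,j)\in T_i\text{ with }s\ge1,\text{ or with }s=0,\ j<i\bigr\}.
\]
The functions in \eqref{limit} are $\vartheta_i(\x)=\PP(\mathcal E_i(\x))$. For the $i$th component taken alone, the corresponding constant is
\[
\theta_i=\PP\bigl(A+\xi^{(i)}_{s,i}\le0\text{ for all }s\ge1\text{ with }\delta_{ii}(s)<\infty\bigr).
\]

A \emph{profile} $\varrho$ is any array of numbers $1\ge\varrho_n(1)\ge\cdots\ge\varrho_n(n)\ge0$. Let $\beta$ be a standard Brownian bridge on $[0,1]$, and put
\begin{equation}\label{Dn}
D_n(\varrho)=\max_{1\le s\le n}\Bigl\{\sqrt{2\ln n}\,\beta(\varrho_n(s))+\varrho_n(s)\ln n-\ln\frac ns\Bigr\},
\end{equation}
\[
\kl(\varrho)=\lim_{K\to\infty}\liminf_{n\to\infty}\PP(D_n(\varrho)\le K),\qquad
\ku(\varrho)=\lim_{K\to\infty}\limsup_{n\to\infty}\PP(D_n(\varrho)\le K).
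\]
When these two numbers agree we denote them by $\kappa(\varrho)$. Thus $\kappa(\varrho)=1$ means that $D_n(\varrho)$ is bounded above in probability.

Our first result shows that \eqref{old2} is needed only at the lags where the correlation exceeds such a profile.

\begin{theorem}\label{th1}
Assume \eqref{A} and \eqref{B}. Suppose that, for some profile $\varrho$ with $\kappa(\varrho)=1$,
\begin{equation}\label{new}
\lim_{m\to\infty}\limsup_{n\to\infty}\sum_{i,j=1}^d\ \sum_{\substack{m\le|s|\le l_n\\ \rho_{ij}(s,n)>\varrho_n(|s|)}}h_n(\rho_{ij}(s,n))=0,
\end{equation}
where $h_n(1)=\infty$. Then \eqref{limit} holds and $\theta_1,\ldots,\theta_d>0$.
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{A} and \eqref{B}, and let $\psi(t)=\sqrt{t\ln\ln(t+3)}$. Suppose that there are constants $\lambda>2$ and $C_0\ge0$ such that, for all $i,j$ and all large $n$,
\[
\rho_{ij}(s,n)\ln n\le\ln\frac n{|s|}-\lambda\psi\Bigl(\min\Bigl\{\ln|s|,\ln\frac n{|s|}\Bigr\}\Bigr)+C_0,\qquad 1\le|s|\le l_n .
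\]
Then \eqref{limit} holds and $\theta_1,\ldots,\theta_d>0$.
\end{corollary}

For the next two theorems we suppose that there are profiles $\varrho^{(1)},\ldots,\varrho^{(d)}$ with
\begin{equation}\label{M}
\max_{1\le s\le n}|\rho_{ii}(s,n)-\varrho^{(i)}_n(s)|=O(1/\ln n),\qquad 1\le i\le d.
\end{equation}
This covers all nonnegative nonincreasing autocorrelations. The cross-correlations need not be monotone. They enter through the condition
\begin{equation}\label{C}
\lim_{m\to\infty}\liminf_{n\to\infty}\min_{m\le|s|\le n}\delta_{ij}(s,n)=\infty\qquad\text{for all }i\ne j,
\end{equation}
which is void for $d=1$.

\begin{theorem}\label{th2}
Assume \eqref{A}, \eqref{B} and \eqref{M}. The following are equivalent:
\begin{itemize}
\item[(a)] \eqref{limit} holds and $\theta_1,\ldots,\theta_d>0$;
\item[(b)] $\kappa(\varrho^{(i)})=1$ for every $i$, and \eqref{C} holds.
\end{itemize}
\end{theorem}

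Let $\mathcal C_i$ be the set of finitely supported probability vectors $\cc=(c_{s,j})$ on $T_i$ with rational entries. For $\cc\in\mathcal C_i$, let $\varrho^{\cc}$ be the profile $\sum_{s,j}c_{s,j}\varrho^{(j)}$.

\begin{theorem}\label{th3}
Assume \eqref{A}, \eqref{B}, \eqref{M} and \eqref{C}. Suppose that $\kappa(\varrho^{\cc})$ exists for all $i$ and all $\cc\in\mathcal C_i$. Then for each $i$ there is a measurable function $g_i:\R^{T_i}\to[0,1]$, unique up to null sets of the law of $\xi^{(i)}$, such that
\begin{equation}\label{laplace}
\E\bigl[g_i(\xi^{(i)})e^{\cc\cdot\xi^{(i)}}\bigr]=\kappa(\varrho^{\cc})\,\E e^{\cc\cdot\xi^{(i)}},\qquad\cc\in\mathcal C_i .
\end{equation}
Moreover,
\begin{equation}\label{limit2}
\lim_{n\to\infty}P_n(\x)=\exp\Bigl(-\sum_{i=1}^d\E\bigl[g_i(\xi^{(i)});\mathcal E_i(\x)\bigr]e^{-x_i}\Bigr),\qquad\x\in\R^d.
\end{equation}
In particular, if \eqref{M} holds with one profile $\varrho$ for all components, then $g_i=\kappa(\varrho)$. For $d=1$ the limit is $\exp(-\kappa(\varrho)\theta_1e^{-x})$.
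\end{theorem}

\begin{remark}\label{rem}
i) The profile $\varrho\equiv0$ has $D_n(\varrho)=0$, and for it \eqref{new} follows from \eqref{old2}. So Theorem \ref{th1} contains the theorem of Hashorva, Peng and Weng (2015).

ii) All statements and proofs remain valid when $n$ runs through a subsequence. By a diagonal argument, every subsequence has a further one along which the countably many numbers $\kappa(\varrho^{\cc})$ exist. Hence, under \eqref{A}, \eqref{B}, \eqref{M} and \eqref{C}, formula \eqref{limit2} describes all subsequential limits of $P_n$.

iii) We make no claim of necessity without \eqref{M}. If $\kappa(\varrho^{(i)})=0$ under \eqref{M}, then the $i$th normalized maximum tends to $-\infty$ in probability. We do not determine a new normalization in that case.
\end{remark}

\begin{example}\label{ex}
In all three arrays below $\delta_{ij}(s)=\infty$ for $s\ne0$. We write $\Phi$ for the standard normal distribution function.

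i) Fix $\alpha\in(0,1)$. Let $Z_{n,k}$ be a stationary standard Gaussian sequence with correlations $(1-|s|/\lceil n^\alpha\rceil)^+$, and let $\epsilon_k$ be independent standard Gaussian white noise. Put $X_{n,k}=\sqrt{\rho_n}Z_{n,k}+\sqrt{1-\rho_n}\,\epsilon_k$, where
\[
(1-\alpha-\rho_n)\sqrt{\frac{\ln n}{2\alpha(1-\alpha)}}\to\tau\in[-\infty,\infty].
\]
Then $P_n(x)\to\exp(-\Phi(\tau)e^{-x})$. For constant $\rho_n=\rho$, therefore, \eqref{limit} holds exactly when $\rho<1-\alpha$. Conditions \eqref{old1} and \eqref{old2} force $\rho\le(1-\alpha)/(1+\alpha)$.

ii) Let $d=1$, $\tau>0$ and $\rho_{11}(s,n)=(1-\tau/\sqrt{\ln n}-\ln|s|/\ln n)^+$ for $s\ne0$. For large $n$ this is a correlation function by P\'olya's criterion. Here $P_n(x)\to\exp(-(1-e^{-\tau^2})e^{-x})$.

iii) Let $\alpha=1/2$ and $\sigma=\tau_2-\tau_1>0$. Build two components as in i) from the same $Z_{n,k}$ and $\epsilon_k$, using $\rho_n=\frac12-\tau_i/\sqrt{2\ln n}$ for the $i$th one. With $G$ standard normal,
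\[
P_n(x_1,x_2)\to\exp\Bigl(-\E\bigl[\max\{e^{\sigma G-\sigma^2/2-x_1},e^{-x_2}\};\,G<\tau_2\bigr]\Bigr).
\]
Without the restriction $G<\tau_2$ this would be the H\"usler--Reiss law in \eqref{limit}. With it, the limit is carried by a half-plane but not by a line, so it is not a translate of any H\"usler--Reiss law. Related skewed laws were derived from skew-normal arrays by Beranger, Padoan, Xu and Sisson (2019); the present array is Gaussian.
\end{example}

\section{Proofs}

The proofs have three main steps. We first compute the uniformly integrable part of the number of exceedances (Lemmas \ref{bridge} and \ref{count}). We then rule out pairs of exceedances at intermediate distances without counting them (Lemmas \ref{ehr} and \ref{sep}). Finally we determine the law of the surviving clusters by applying the first step to convex combinations of the variables.

Write $L=\ln n$, $\Psi=1-\Phi$ and $\varphi=\Phi'$. Constants $C$ do not depend on $n$. For fixed $x$, let $\pi_n(\rho)$ be the probability that two standard normal variables with correlation $\rho$ both exceed $u_n(x)$; it increases with $\rho$. Note that $\sqrt{\delta_{ij}(s,n)}$ is $\sqrt{L/2}$ times an $L^2$ distance, so it obeys the triangle inequality.

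We use the normal comparison inequality in the following form; see the proof of Theorem 4.2.1 in Leadbetter, Lindgren and Rootz\'en (1983). For centered Gaussian vectors $X,Y$ with unit variances,
\begin{equation}\label{comp}
\PP(X_k\le z_k\ \forall k)-\PP(Y_k\le z_k\ \forall k)\le\sum_{k<l}\bigl[\PP(X_k>z_k,X_l>z_l)-\PP(Y_k>z_k,Y_l>z_l)\bigr]^+ .
\end{equation}
Each bracket is the integral of the bivariate normal density at $(z_k,z_l)$ with respect to the correlation. We have $u_n^2(x)=2L-\ln L+O(1)$. So at levels $u_n(x),u_n(y)$, a bracket with correlations $\rho$ and $0$ has modulus at most $C|\rho|\exp(-(2L-\ln L)/(1+|\rho|))$. Also $\pi_n(\rho)\le\exp(-u_n^2(x)/(1+\rho))$ for large $n$. Hence \eqref{B} gives
\begin{equation}\label{far}
n\sum_{l_n\le|s|\le n}|\pi_n(\rho_{ij}(s,n))-\pi_n(0)|\to0,\qquad
n\sum_{\substack{l_n\le|s|\le n\\ \rho_{ij}(s,n)\ge1/2}}\pi_n(\rho_{ij}(s,n))\to0 .
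\end{equation}
Further,
\begin{equation}\label{pair}
n\pi_n(\rho)\le Ch_n(\rho)\quad(\rho\ge0),\qquad
n\pi_n(\rho_n)\to2e^{-x}\Psi(\sqrt\delta)\quad\text{if }(1-\rho_n)L\to\delta\in[0,\infty].
\end{equation}
The first statement follows by bounding the logarithm of the bivariate density by its tangent plane at $(u_n(x),u_n(x))$. The second is due to H\"usler and Reiss (1989).

To avoid repeated extraction of subsequences, we fix a free ultrafilter on the positive integers and write $\Lim$ for the limit along it. A bounded sequence converges if its $\Lim$ does not depend on the ultrafilter. For a sequence $Z=(Z_n)$ of nonnegative variables with bounded means, put
\[
U(Z)=\lim_{K\to\infty}\Lim\E(Z_n\wedge K)\le\Lim\E Z_n .
\]
The functional $U$ is monotone and positively homogeneous. It is also additive, because
\[
(Z+Z')\wedge K\le Z\wedge K+Z'\wedge K\le(Z+Z')\wedge2K.
\]
Suppose that $Z_n\le N_n$ and that $\E N_n$ is bounded. Then
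\[
\E[Z_n;N_n\le K]\le\E(Z_n\wedge K)\le\E[Z_n;N_n\le K']+K\E N_n/K',
\]
so $U(Z)=\lim_K\Lim\E[Z_n;N_n\le K]$. Applying this also to $N-Z$, we get
\begin{equation}\label{unif}
0\le U(Z)-\Lim\E[Z_n;N_n\le K]\le U(N)-\Lim\E[N_n;N_n\le K]\to0\quad\text{as }K\to\infty.
\end{equation}
For integers $N\ge0$, the function $\phi_p(N)=(1-(1-p)^N)/p$ lies between $(1-p)^KN1_{\{N\le K\}}$ and $N\wedge p^{-1}$. Hence, for integer-valued sequences,
\begin{equation}\label{thin}
U(N)=\lim_{p\downarrow0}\Lim\E\phi_p(N_n).
\end{equation}

Let $W$ be a Brownian motion with $\mathrm{Var}\,W(v)=2v$. We realize $B(v)=\sqrt{2L}\,\beta(v/L)$ as $W(v)-vW(L)/L$ for $0\le v\le L$, and write $v^*=\min(v,L-v)$. Put $J=\lceil\log_2n\rceil$ and, for $0\le r\le J$,
\[
t_r=\ln(n/2^r),\qquad\ell_r=3+\min(r,J-r).
\]
Then $\sum_r\ell_r^{-2}\le1$, the sequence $2^r/\ell_r^2$ increases, and $\min(t_r,L-t_r)\ge\ell_r/2-3$.

\begin{lemma}\label{bridge}
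Let $\varrho$ be a profile.

(a) If $\kl(\varrho)>0$, there is $m_0$ such that $(1-\varrho_n(s))L\ge\frac23\ln s$ whenever $m_0\le s\le n$.

(b) For each $n$, let integers $s_0=1$, $s_1,\ldots,s_J\in[1,n]$ and numbers $v_0,\ldots,v_J\in[0,L]$ satisfy
\begin{equation}\label{grid}
|\ln(s_r/2^r)|\le C_1\ln\ell_r,\qquad|v_r-L\varrho_n(s_r)|\le C_1
\end{equation}
with a constant $C_1$. Then, for every $\lambda\in\R$, the numbers $\kl(\varrho)$ and $\ku(\varrho)$ are unchanged if $D_n(\varrho)$ is replaced by
\[
D_n^\lambda=\max_{0\le r\le J}\{B(v_r)+v_r-t_r-\lambda\ln\ell_r\}.
\]
\end{lemma}

\begin{proof}
(a) Otherwise the inequality fails along a subsequence at lags $s\to\infty$. The corresponding term of \eqref{Dn} has mean at least $\frac13\ln s$ and variance at most $2\ln s$. It tends to infinity in probability, so $\kl(\varrho)=0$.

(b) Write $D\preceq D'$ if for all $K$ and $\eps>0$ there is $K'$ such that $\PP(D_n\le K')\ge\PP(D_n'\le K)-\eps$ for large $n$. Since $D_n^\lambda$ decreases in $\lambda$, it suffices to prove $D^\lambda\preceq D(\varrho)\preceq D^{-\lambda}\preceq D^\lambda$ for all large $\lambda$.

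With $w$ ranging over $[0,L]$, put
\[
\omega_r=\sup_{|w-v_r|\le C_1}|B(w)-B(v_r)|+\sup_{w\le v_r}\{B(w)+w-B(v_r)-v_r\}.
\]
The event $|W(L)|\le L/2$ has probability tending to one. On it,
\[
\omega_r\le C_1+\sup_{|w-v_r|\le C_1}|W(w)-W(v_r)|+\sup_{w\le v_r}\{W(w)-W(v_r)-(v_r-w)/2\}.
\]
The right side exceeds $y$ with probability at most $Ce^{-y/4}$. So $\max_r(\omega_r-8\ln\ell_r)$ is bounded above in probability. Taking $s=s_r$ in \eqref{Dn} gives
\[
B(v_r)+v_r-t_r\le D_n(\varrho)+\omega_r+C\ln\ell_r .
\]
Conversely, given $s$, let $r$ be the largest index with $s_r\le s$. Then $L\varrho_n(s)\le v_r+C_1$ and $\ln(n/s)\ge t_r-C\ln\ell_r$. The $s$th term of \eqref{Dn} is thus at most $B(v_r)+v_r-t_r+\omega_r+C\ln\ell_r$. This proves the first two relations.

For the third, let $f(v)=(2\lambda\ln(1+v^*)-R)^+$ with $R>0$. Then $f(0)=f(L)=0$ and $\int_0^Lf'^2\le8\lambda^2e^{-R/(2\lambda)}$. By the Cameron--Martin theorem, for large $R$ the laws of $B$ and $B+f$ are within $\eps$ in total variation, uniformly in $n$. If $v_r^*<\ell_r/8$, then $\mathrm{Var}\,B(v_r)\le\ell_r/4$, and so
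\[
\PP(|B(v_r)|>\ell_r/8+R)\le2e^{-\ell_r/32-R/2}.
\]
Hence, for large $R$, the following holds with probability at least $\PP(D_n^\lambda\le K)-2\eps$:
\begin{gather*}
B(v_r)+f(v_r)+v_r-t_r\le K+\lambda\ln\ell_r\quad\text{for all }r,\\
|B(v_r)|\le\ell_r/8+R\quad\text{whenever }v_r^*<\ell_r/8.
\end{gather*}
On this event we bound $y_r=B(v_r)+v_r-t_r+\lambda\ln\ell_r$.
\begin{itemize}
\item If $v_r^*\ge\ell_r/8$, then $y_r\le K+R+2\lambda\ln8$.
\item If $v_r<\ell_r/8$, then $y_r\le R+3-\ell_r/4+\lambda\ln\ell_r$.
\item If $v_r>L-\ell_r/8$, then $\ell_r/4-R-3\le B(v_r)+v_r-t_r\le K+\lambda\ln\ell_r$. This bounds $\ell_r$, and therefore $y_r$.
\end{itemize}
So $D_n^{-\lambda}=\max_ry_r$ is at most a constant depending only on $K,R,\lambda$.
\end{proof}

The next proof uses the barrier method, which goes back to Bramson (1978), and a comparison with a branching random walk, as in the work on log-correlated fields cited above. The idea of transferring uniform integrability by a Gaussian comparison is due to Kahane (1985).

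\begin{lemma}\label{count}
Let $X_{n,k}$ be a univariate stationary standard Gaussian array with correlations $\rho(s,n)$. Let $N_n=\#\{1\le k\le n:X_{n,k}>u_n(x)\}$, let $\varrho$ be a profile, and let $C_0\ge0$.

(a) If $n\sum_{s=1}^n\bigl[\pi_n(\rho(s,n))-\pi_n\bigl(1\wedge(\varrho_n(s)+C_0/L)\bigr)\bigr]^+$ is bounded, then $U(N)\ge\kl(\varrho)e^{-x}$.

(b) If $\rho(s,n)\ge\varrho_n(s)-C_0/L$ for $1\le s\le n$, then $U(N)\le\ku(\varrho)e^{-x}$.
\end{lemma}

\begin{proof}
Number the sites $0,\ldots,n-1$. Let $r(k,l)$ be the least $r$ with $\lfloor k/2^r\rfloor=\lfloor l/2^r\rfloor$. Take $v_0\ge\cdots\ge v_J$ as in Lemma \ref{bridge}(b). Let $W_k$ be copies of $W$ that branch along the dyadic tree: for $k\ne l$, the paths $W_k$ and $W_l$ agree up to time $v_{r(k,l)}$ and have independent increments afterwards. The variables $W_k(L)/a_n$ are standard normal with correlations $v_{r(k,l)}/L$. Put
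\[
H=a_nu_n(x)=2L-\tfrac12\ln(4\pi L)+x,\qquad N'_n=\#\{k:W_k(L)>H\}.
\]
We first show that
\begin{equation}\label{tree}
\kl(\varrho)e^{-x}\le U(N')\le\ku(\varrho)e^{-x}.
\end{equation}
An exponential change of measure gives $\PP(W(w)>y)\le e^{w-y}\min\{1,(4\pi w)^{-1/2}\}$. Since $L^{w/L}\le1+w$ for $0\le w\le L$, it follows that
\begin{equation}\label{tail}
\PP(W(w)>wH/L+z)\le Ce^{-w-z},\qquad0\le w\le L,\ z\in\R .
\end{equation}
The bridge $B_k(v)=W_k(v)-vW_k(L)/L$ is independent of $W_k(L)$. Let $D^\lambda_{n,k}$ be $D_n^\lambda$ computed from $B_k$.

Condition on a path $W_k$ with $H<W_k(L)\le H+K$ and $D^{-2}_{n,k}\le K$. At most $2^r$ sites $l$ have $r(k,l)=r$. For such a site, $W_l(L)>H$ requires an increment after time $v_r$ larger than $(L-v_r)H/L-B_k(v_r)-K$. By \eqref{tail}, the conditional mean of $N_n'$ is at most
\[
1+Ce^K\sum_r\exp(B_k(v_r)+v_r-t_r)\le1+Ce^{2K}.
\]
Markov's inequality yields
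\[
\E[N_n';N_n'\le K']\ge n\PP(H<W(L)\le H+K)\,\PP(D_n^{-2}\le K)\Bigl(1-\frac{1+Ce^{2K}}{K'}\Bigr).
\]
Let $n$, then $K'$, then $K$ tend to infinity. Lemma \ref{bridge}(b) gives the lower bound in \eqref{tree}.

For each $r$ there are at most $2e^{t_r}$ distinct variables $W_k(v_r)$. By \eqref{tail}, outside an event of probability $Ce^{-K}$,
\[
W_k(v_r)\le v_rH/L-v_r+t_r+2\ln\ell_r+K\qquad\text{for all }k,r.
\]
Then $W_k(L)>H$ implies $D^{2}_{n,k}\le K$. Therefore
\[
\E(N_n'\wedge K')\le n\PP(W(L)>H)\,\PP(D_n^{2}\le K)+CK'e^{-K}.
\]
Letting $n$, then $K$, then $K'$ tend to infinity completes the proof of \eqref{tree}.

Now let $N_F$ and $N_F'$ be the two counts restricted to a set $F$ of sites. Retain each site of $F$ independently with probability $p$, and apply \eqref{comp} to the retained sites. After averaging we obtain
\begin{equation}\label{cx}
\E\phi_p(N_F')-\E\phi_p(N_F)\le p\sum_{k<l,\ k,l\in F}\bigl[\pi_n(\rho(l-k,n))-\pi_n(v_{r(k,l)}/L)\bigr]^+ .
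\end{equation}
If the sum is bounded, \eqref{thin} gives $U(N_F')\le U(N_F)$. The same holds with the roles of the two arrays exchanged.

For (b), take all sites, $s_r=2^r\wedge n$ and $v_r=(L\varrho_n(s_r)-C_0)^+$. Since $l-k\le s_{r(k,l)}$, we have $v_{r(k,l)}/L\le\rho(l-k,n)^+$. Each term of the exchanged sum is thus at most $\pi_n(0)=O(n^{-2})$. Hence $U(N)\le U(N')$.

For (a), fix $\eps\in(0,1)$ and take $s_r=\lceil\eps2^{r-1}/\ell_r^2\rceil$ and $v_r=L\wedge(L\varrho_n(s_r)+C_0)$. These satisfy \eqref{grid}, and $v_r$ is nonincreasing. Form $F$ by deleting, for each $1\le r\le J$, the last $s_r-1$ sites of every dyadic block of length $2^{r-1}$. At most $2\eps n$ sites are deleted, and $l-k\ge s_{r(k,l)}$ for $k<l$ in $F$. So the sum in \eqref{cx} is bounded by assumption. By additivity,
\[
U(N)\ge U(N_F)\ge U(N'_F)\ge U(N')-2\eps e^{-x}.
\]
Apply \eqref{tree} and let $\eps\downarrow0$.
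\end{proof}

The absence of high pairs at intermediate distances is known for free fields, by comparison with branching walks; see Ding and Zeitouni (2014) and Fels and Hartung (2019). We deduce it instead from the inequality of Ehrhard (1983). It states that, for the standard Gaussian measure $\gamma_N$ on $\R^N$, the functional $\Phi^{-1}\circ\gamma_N$ is concave under Minkowski combinations of convex sets. For its use in bounding the density of a single maximum, see for instance Vijaykumar (2026).

\begin{lemma}\label{ehr}
Let $(X_t)_{t\in I\cup I'}$ be a centered Gaussian vector with unit variances and correlations $\rho_{st}$. Suppose that $I,I'$ are disjoint and nonempty, with $|I|+|I'|\le R$. Let $u\ge2$, $0<\eta\le1$, and suppose that $R\Psi(u)=\Psi(Q)$ with $Q\ge1$. Put $\gamma=\sqrt{1+\ln R}/(\eta uQ)$. Then, with an absolute constant $C$,
\[
\PP\Bigl(\max_IX_t>u,\ \max_{I'}X_t>u\Bigr)\le C\gamma^{1/4}R\Psi(u)+\sum_{\substack{s\in I,\ t\in I'\\ \rho_{st}>1-\eta}}\PP(X_s>u,X_t>u).
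\]
\end{lemma}

\begin{proof}
We may assume that $\gamma<1$. After mixing in a small independent noise, we may also assume that $X$ is nondegenerate. We use the elementary bounds
\begin{equation}\label{mills}
\frac{\varphi(z)}{2z}\le\Psi(z)\le\frac{\varphi(z)}z,\qquad\Psi(z+y)\le\Psi(z)e^{-zy-y^2/2}\qquad(z\ge1,\ y\ge0).
\end{equation}
They imply $0\le u^2-Q^2\le2\ln R$. Put $K=\gamma^{-1/4}$; then $1\le K\le u^2$.

Let $F$ be the distribution function of $X$. Fix $z,z'\in[u,u+K/u]$, with minimum $z_-$ and maximum $z_+$. Let $\boldsymbol z$ be the vector equal to $z$ on $I$ and to $z'$ on $I'$. The joint density of the two maxima at $(z,z')$ is $\sum_{s\in I,t\in I'}\partial_s\partial_tF(\boldsymbol z)$. Each term lies between $0$ and the density of $(X_s,X_t)$. So the terms with $\rho_{st}>1-\eta$ integrate to at most the sum in the lemma. Let $p(z,z')$ be the sum of the other terms.

The density $\varphi_X$ of $X$ satisfies $\sum_t\rho_{st}\partial_t\varphi_X(\x)=-x_s\varphi_X(\x)$. Integrating over the coordinates other than $s$ gives $\sum_t\rho_{st}\partial_s\partial_tF(\boldsymbol z)=-z_s\partial_sF(\boldsymbol z)$. With $f(y)=F(\boldsymbol z+y\boldsymbol1)$ we obtain
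\[
2\eta\,p(z,z')\le\sum_{s\ne t}(1-\rho_{st})\partial_s\partial_tF(\boldsymbol z)=f''(0)+\sum_sz_s\partial_sF(\boldsymbol z)\le f''(0)+z_+f'(0).
\]
By Ehrhard's inequality, $\chi=\Phi^{-1}\circ f$ is concave. Put $\chi_0=\chi(0)$ and $\chi_1=\chi'(0)>0$. Then $f'(0)=\varphi(\chi_0)\chi_1$ and $f''(0)\le-\chi_0\chi_1f'(0)$. Thus
\begin{equation}\label{key}
0\le2\eta\,p(z,z')\le f'(0)(z_+-\chi_0\chi_1).
\end{equation}
In particular, $\chi_0\chi_1\le z_+$. Since $\Psi(z_-)\le\Psi(\chi_0)\le R\Psi(z_-)$, we have $Q\le\chi_0\le z_-$ and $\nu:=\Psi(\chi_0)/(R\Psi(z_-))\le1$. By \eqref{mills},
\begin{equation}\label{fprime}
f'(0)\le2\chi_0\chi_1\Psi(\chi_0)\le4u\nu R\Psi(u).
\end{equation}

For $y\ge0$, concavity gives $\Psi(\chi_0+\chi_1y)\le1-f(y)\le R\Psi(z_-+y)$. If $\chi_1y\le\chi_0$, the left side is at least $\frac14\Psi(\chi_0)\exp(-\chi_0\chi_1y-\chi_1^2y^2/2)$. Therefore
\[
(z_--\chi_0\chi_1)y\le\ln(4/\nu)+(\chi_1^2-1)y^2/2 .
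\]
Let $\Lambda=1+z_+^2-\chi_0^2$, so that $1\le\Lambda\le1+3K+2\ln R$. We have $\chi_1^2-1\le(\Lambda-1)/\chi_0^2$, and in particular $\chi_1^2\le\Lambda$. So $y=\chi_0/\sqrt\Lambda$ is allowed, and
\[
z_+-\chi_0\chi_1\le\frac Ku+\Bigl(\ln\frac4\nu+\frac12\Bigr)\frac{\sqrt\Lambda}{Q}.
\]
As $\nu\ln(4/\nu)$ is bounded, \eqref{key} and \eqref{fprime} give $p(z,z')\le CK\gamma u^2R\Psi(u)$. The integral of $p$ over $[u,u+K/u]^2$ is then at most $CK^3\gamma R\Psi(u)$. The probability that some $X_t$ exceeds $u+K/u$ is at most $e^{-K}R\Psi(u)$. Both bounds are at most $C\gamma^{1/4}R\Psi(u)$.
\end{proof}

Call a jointly stationary pair of standard Gaussian arrays $X_{n,k},Y_{n,k}$ \emph{separated} if, for every $x$,
\[
\lim_{m,q\to\infty}\limsup_{n\to\infty}\PP\bigl(X_{n,k}\wedge Y_{n,l}>u_n(x)\text{ for some }k,l\in[1,n]\text{ with }m\le|k-l|\le n/q\bigr)=0 .
\]
The two arrays may coincide.

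\begin{lemma}\label{sep}
Let $\rho(s,n)=\E X_{n,0}Y_{n,s}$, and call a lag $s\ne0$ exceptional if $(1-\rho(s,n))L<\frac18\ln|s|$. The pair is separated provided that, for every $x$,
\begin{equation}\label{exc}
\lim_{m\to\infty}\limsup_{n\to\infty}\ n\sum_{\substack{m\le|s|\le n/2\\ s\ \mathrm{exceptional}}}\pi_n(\rho(s,n))=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $m,q$ be large and $u=u_n(x)$. Put $m_r=m^{2^r}$ and $R_r=\min(m_{r+1},\lfloor n/q\rfloor)$, for those $r\ge0$ with $m_r\le n/q$. Each pair $k,l$ in question satisfies $m_r\le|k-l|\le R_r$ for some $r$. It then lies in one of at most $2n/R_r$ windows $(hR_r,(h+2)R_r]$.

Fix $r$ and a window. Cut $\Z$ into blocks of length $w_r=\lfloor m_r/2\rfloor$, and color the blocks red or blue by fair coin tosses. Let $I$ consist of the red sites of the window. Let $I'$ consist of the sites of the window whose own block and both adjacent blocks are blue. A given pair with $|k-l|\ge m_r$ has $k\in I$ and $l\in I'$ with probability $1/16$. Hence the probability that the window contains such a pair of exceedances is at most $16$ times the largest value of $\PP(\max_IX_{n,k}>u,\max_{I'}Y_{n,l}>u)$.

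Apply Lemma \ref{ehr} with $R=2R_r$ and $\eta=(\ln w_r)/(8L)$, and call its parameters $Q_r$ and $\gamma_r$. For large $n$ we have $Q_r\ge Q^*:=\Psi^{-1}(3e^{-x}/q)\ge1$. Since $R_r\le m_r^2$,
\[
\gamma_r\le\frac{C\sqrt L}{Q_r\sqrt{\ln m_r}} .
\]
If $m_r\le n^{1/4}$, then $Q_r^2\ge u^2-2\ln(2R_r)\ge L/2$, so $\gamma_r\le C(2^r\ln m)^{-1/2}$. There are at most two other values of $r$, and for them $\gamma_r\le C/Q^*$.

The lags between $I$ and $I'$ satisfy $w_r<|s|<2R_r$, and those with correlation above $1-\eta$ are exceptional. A given lag occurs at most $2R_r$ times in a window, and for at most two values of $r$. Summing over windows and over $r$ bounds the probability in question by
\[
C(\ln m)^{-1/8}+C(Q^*)^{-1/4}+Cn\sum_{\substack{m/2\le|s|\le n/2\\ s\ \mathrm{exceptional}}}\pi_n(\rho(s,n)),
\]
where $C$ does not depend on $m$ or $q$. Since $Q^*\to\infty$ as $q\to\infty$, the lemma follows.
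\end{proof}

We return to the $d$-dimensional array and put $\zeta^{(j)}_{n,k}=a_n(X^{(j)}_{n,k}-b_n)$. Fix $i$ and a finite set $S\subset T_i$ containing $(0,i)$. For Borel sets $\Gamma\subset\R^S$ define
\[
N_n(\Gamma)=\#\bigl\{1\le k\le n:(\zeta^{(j)}_{n,k+s})_{(s,j)\in S}\in\Gamma\bigr\},\qquad
\mu_S(\Gamma)=\int_\R e^{-y}\,\PP(y\boldsymbol1+\xi^{(i)}_S\in\Gamma)\,dy .
\]
Call $\Gamma$ \emph{regular} if $\mu_S(\partial\Gamma)=0$ and $\E N_n(\Gamma)\to\mu_S(\Gamma)<\infty$.

\begin{lemma}\label{weights}
Assume \eqref{A}. If $\mu_S(\partial\Gamma)=0$ and the coordinate $(0,i)$ is bounded below on $\Gamma$, then $\Gamma$ is regular. Moreover, there is a measurable $g_i:\R\times\R^{T_i}\to[0,1]$, which may depend on the ultrafilter, such that for all $S$ and all regular $\Gamma$,
\begin{equation}\label{gi}
U(N(\Gamma))=\int_\R e^{-y}\,\E\bigl[g_i(y,\xi^{(i)});\ y\boldsymbol1+\xi^{(i)}_S\in\Gamma\bigr]dy .
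\end{equation}
\end{lemma}

\begin{proof}
We condition as in Hsing, H\"usler and Reiss (1996). Given $\zeta^{(i)}_{n,0}=y$, the variables $\zeta^{(j)}_{n,s}-y$ are Gaussian. Their means are $-(1-\rho_{ij}(s,n))(a_nb_n+y)$, and their covariances are
\[
2L\bigl(\rho_{jj'}(s'-s,n)-\rho_{ij}(s,n)\rho_{ij'}(s',n)\bigr).
\]
These converge to the values in \eqref{xi}. Also, $n$ times the density of $\zeta^{(i)}_{n,0}$ tends to $e^{-y}$ and is at most $Ce^{-yb_n/a_n}$. Dominated convergence and the portmanteau theorem give the first claim.

On nonnegative $f\in C_c(\R^S)$, the map $f\mapsto U(\int f\,dN)$ is additive, homogeneous and at most $\int f\,d\mu_S$. By the Riesz theorem it is integration against a measure $\mu_S'\le\mu_S$. For regular $\Gamma$ and $\eps>0$, choose $f\in C_c$ with $0\le f\le1_\Gamma$ and $\int f\,d\mu_S\ge\mu_S(\Gamma)-\eps$. Both $U(N(\Gamma))$ and $\mu_S'(\Gamma)$ are within $\eps$ of $\int f\,d\mu_S'$. Hence $U(N(\Gamma))=\mu_S'(\Gamma)$.

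Cylinders over bounded continuity sets are regular, so the measures $\mu'_S$ are consistent under projections. Note that $\xi^{(i)}_{0,i}=0$. As $S\uparrow T_i$, the densities $(d\mu_S'/d\mu_S)(y\boldsymbol1+\xi_S^{(i)})$ therefore form a bounded martingale with respect to $e^{-y}dy\otimes\PP$, on each bounded range of $y$. Its limit is $g_i$.
\end{proof}

\begin{lemma}\label{assemble}
Assume \eqref{A} and \eqref{B}, and suppose that all pairs $X^{(i)},X^{(j)}$ are separated. Then
\[
\Lim P_n(\x)=e^{-V},\qquad V=\sum_{i=1}^de^{-x_i}\,\E\bigl[g_i(x_i+A,\xi^{(i)});\mathcal E_i(\x)\bigr].
\]
\end{lemma}

\begin{proof}
Call $(k,i)$ an exceedance if $X^{(i)}_{n,k}>u_n(x_i)$, and let $N_n$ count those with $1\le k\le n$. For fixed $q$, form $q$ consecutive blocks of $\lfloor n/q\rfloor$ sites. Let $Z^*_{n,q}$ be the number of blocks that contain an exceedance. Deleting the last $l_n$ sites of each block and the leftover sites changes the probabilities involved by $o(1)$. By \eqref{comp}, used in both directions, and by \eqref{B}, the shortened blocks may be replaced by independent ones. Thus
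\begin{equation}\label{blocks}
P_n(\x)=(1-\E Z^*_{n,q}/q)^q+o(1).
\end{equation}
This uses only \eqref{B}. It remains to show that $\Lim\E Z^*_{n,q}\to V$ as $q\to\infty$.

As in O'Brien (1987) and Hashorva, Peng and Weng (2015), we count last exceedances. Let $Z_{n,m}$ be the number of exceedances $(k,i)$, $1\le k\le n$, for which there is no exceedance $(k+s,j)$ with $1\le s\le m$, or with $s=0$ and $j<i$. By \eqref{pair}, dropping the constraints with $(s,j)\notin T_i$ changes $Z_{n,m}$ by $o(1)$ in mean. Let $\mathcal E_{i,m}(\x)$ be defined like $\mathcal E_i(\x)$, with $s\le m$. Lemma \ref{weights} and additivity give
\[
U(Z_{\cdot,m})=\sum_{i=1}^de^{-x_i}\E\bigl[g_i(x_i+A,\xi^{(i)});\mathcal E_{i,m}(\x)\bigr]\downarrow V\qquad\text{as }m\to\infty.
\]

With probability $1-o(1)$ there is no exceedance within distance $m+q$ of an end of a block. In that case $Z^*_{n,q}\le Z_{n,m}$, with equality unless two exceedances are at a distance in $(m,n/q]$. Since $Z^*_{n,q}\le q$, we get $\Lim\E Z^*_{n,q}\le U(Z_{\cdot,m})$ for every $m$. Hence $\Lim\E Z^*_{n,q}\le V$.

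In the other direction, let $\eps(m,q)=\limsup_n\PP(Z^*_{n,q}\ne Z_{n,m})$. It tends to $0$ as $m,q\to\infty$, by separation at the level $\min_ix_i$. By \eqref{unif},
\[
\Lim\E Z^*_{n,q}\ge\Lim\E[Z_{n,m};N_n\le K]-K\eps(m,q)\ge V-\eps_K-K\eps(m,q),
\]
where $\eps_K\to0$ and $\eps_K$ does not depend on $m$ or $q$. Let $m,q\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{lemma}\label{monsep}
Assume \eqref{B}, \eqref{M} and \eqref{C}. Suppose that for each $i$ either $\kl(\varrho^{(i)})>0$ or $\ku(\varrho^{(i)})=0$. Then all pairs $X^{(i)},X^{(j)}$ are separated.
\end{lemma}

\begin{proof}
If $\ku(\varrho^{(j)})=0$, then Lemma \ref{count}(b), applied along every ultrafilter, shows that $X^{(j)}$ has no exceedance with probability tending to one. Separation is then trivial. Otherwise Lemma \ref{bridge}(a) and \eqref{M} give $m_1$ such that
\begin{equation}\label{growth}
\delta_{jj}(s,n)\ge\tfrac12\ln|s|,\qquad m_1\le|s|\le n .
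\end{equation}
For $i=j$, Lemma \ref{sep} now applies.

For $i\ne j$, let $s_n$ minimize $\delta_{ij}(s,n)$ over $|s|\le l_n$. By the triangle inequality,
\[
\delta_{ij}(s,n)\ge\tfrac14\delta_{jj}(s-s_n,n)\ge\tfrac18\ln|s-s_n|\qquad\text{if }|s|\le l_n,\ |s-s_n|\ge m_1 .
\]
The exceptional lags of the shifted pair $X^{(i)}_{n,k},X^{(j)}_{n,k+s_n}$ with modulus in $[m_1,n/2]$ thus come from $l_n<|s|\le n$ and $\rho_{ij}(s,n)\ge1/2$. By \eqref{far} and Lemma \ref{sep}, the shifted pair is separated.

Consider exceedances $(k,i),(l,j)$ of $u_n(x)$ with $k,l\in[1,n]$ and $m\le|l-k|\le n/q$, and fix $m'$. For large $n$ one of three cases occurs. The case $l-s_n\notin[1,n]$ has probability $o(1)$. The case $m'\le|l-s_n-k|\le2n/q$ has small probability for large $m'$ and $q$, because the shifted pair is separated. The case $|l-s_n-k|<m'$ has probability at most
\[
2m'\max_{m\le|s|\le n}n\pi_n(\rho_{ij}(s,n)).
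\]
By \eqref{C} and \eqref{pair}, this tends to $0$ as $n\to\infty$ and then $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We check Lemma \ref{count}(a) for $X^{(i)}$ with $C_0=0$. Fix a large $m$. The lags $s<m$ contribute at most $mn\Psi(u_n(x))$. The lags $m\le s\le l_n$ give a bounded contribution by \eqref{pair} and \eqref{new}. The remaining ones contribute $o(1)$ by \eqref{far}. Hence the number $N_n^{(i)}$ of exceedances of $u_n(x)$ by $X^{(i)}$ satisfies $U(N^{(i)})=e^{-x}$, for every $x$. By \eqref{gi}, $g_i=1$ almost everywhere.

By Lemma \ref{bridge}(a), an exceptional lag with $m_0\le|s|\le n$ has $\rho_{ij}(s,n)>\max\{\varrho_n(|s|),1/2\}$. So \eqref{exc} follows from \eqref{new}, \eqref{far} and \eqref{pair}. Lemmas \ref{sep} and \ref{assemble} now give \eqref{limit}.

Finally, $U(N^{(i)})>0$ and $N_n^{(i)}\wedge K\le K1_{\{N_n^{(i)}\ge1\}}$ imply $\Lim\PP(N_n^{(i)}\ge1)>0$. By \eqref{limit} for the single component $X^{(i)}$, this limit is $1-\exp(-\theta_ie^{-x})$. Thus $\theta_i>0$.
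\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\varrho_n(s)$ be the maximum of $0$ and all $\rho_{ij}(s',n)$ with $s\le|s'|\le l_n$. The sum in \eqref{new} is then empty, so it suffices to show that $\kappa(\varrho)=1$.

Fix $\lambda'\in(2,\lambda)$. We have $B(v)\le W(v)+\sqrt{v/L}\,|W(L)|$. The law of the iterated logarithm and the time symmetry of the bridge show that $\sup_v\{B(v)-\lambda'\psi(v^*)\}$ is bounded above in probability.

The terms of \eqref{Dn} with $\varrho_n(s)=0$ are nonpositive. Any other term is at most $B(v)-(t-v)$, where $v=L\varrho_n(s)$ and $t=\ln(n/|s'|)$ for a maximizing lag $s'$. By assumption $t-v\ge\lambda\psi(t^*)-C_0$. Since $\psi'\to0$ at infinity, we have $\psi(v^*)\le\psi(t^*)+\eps|t-v|+C_\eps$ for every $\eps>0$. For small $\eps$ this gives $\lambda'\psi(v^*)\le t-v+C$. Hence $D_n(\varrho)$ is bounded above in probability.
\end{proof}

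\begin{proof}[Proof of Theorem \ref{th3}]
By Lemmas \ref{assemble} and \ref{monsep}, it suffices to identify the function $g_i$ of Lemma \ref{weights}. Write $\xi=\xi^{(i)}$, fix $\cc\in\mathcal C_i$, and put
\[
\widetilde X_{n,k}=\sum c_{s,j}X^{(j)}_{n,k+s},\qquad\Delta=\sum c_{s,j}c_{s',j'}\delta_{jj'}(s'-s)<\infty .
\]
From \eqref{xi} we get $\E e^{\cc\cdot\xi}=e^{-\Delta}$. In a Hilbert space,
\[
\Bigl\|\sum c_ty_t\Bigr\|^2=\sum c_t\|y_t\|^2-\tfrac12\sum c_tc_{t'}\|y_t-y_{t'}\|^2 .
\]
Apply this first to the variables $X^{(j)}_{n,s}$, and then to the increments $X^{(j)}_{n,k+s}-X^{(j)}_{n,s}$. Uniformly in $k$, we obtain
\[
\mathrm{Var}\,\widetilde X_{n,0}=1-\frac{\Delta+o(1)}L,\qquad
\E(\widetilde X_{n,k}-\widetilde X_{n,0})^2=2\sum c_{s,j}(1-\rho_{jj}(k,n))+O(1/L).
\]
So the standardized version of $\widetilde X$ has correlations $\varrho_n^{\cc}(k)+O(1/L)$. It exceeds a level $u_n(x+\Delta+o(1))$ exactly when $\widetilde X_{n,k}>u_n(x)$. Hence the half-space $\Gamma=\{\boldsymbol z:\cc\cdot\boldsymbol z>x\}$ is regular, with $\mu_S(\Gamma)=e^{-x-\Delta}$. Both parts of Lemma \ref{count}, together with monotonicity in the level, give $U(N(\Gamma))=\kappa(\varrho^{\cc})e^{-x-\Delta}$. By \eqref{gi},
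\begin{equation}\label{radon}
\int e^{-y}\,\E[g_i(y,\xi)f(y+\cc\cdot\xi)]\,dy=\kappa(\varrho^{\cc})\,\E e^{\cc\cdot\xi}\int e^{-y}f(y)\,dy
\end{equation}
for all $f=1_{(x,\infty)}$, and hence for all $f\in C_c^\infty(\R)$.

Next we show that $g_i$ does not depend on $y$. Fix $h\in\R$. By a change of variable, $g_i(y+h,\xi)$ also satisfies \eqref{radon}. So $\widetilde g(y,\xi)=g_i(y+h,\xi)-g_i(y,\xi)$ satisfies
\[
\int e^{-y}\,\E[\widetilde g(y,\xi)f(y+\cc\cdot\xi)]\,dy=0,\qquad f\in C_c^\infty(\R).
\]
Restrict $\cc$ to a finite set $S\ni(0,i)$. Since $\xi_{0,i}=0$, the left side is a smooth function of the other coordinates of $\cc$. It vanishes on a dense subset of a full-dimensional simplex with a vertex at $0$, so all its derivatives at $0$ vanish. For each monomial $\xi^{\alpha}$ of degree $|\alpha|$, this says
\[
\int f^{(|\alpha|)}(y)\,e^{-y}\,\E[\widetilde g(y,\xi)\xi^\alpha]\,dy=0,\qquad f\in C_c^\infty(\R).
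\]
Thus $e^{-y}\E[\widetilde g(y,\xi)\xi^\alpha]$ agrees almost everywhere with a polynomial in $y$. It is $O(e^{-y})$, so it vanishes. Polynomials are dense in Gaussian $L^2$, and therefore $\widetilde g=0$ almost everywhere. As $h$ was arbitrary, Fubini's theorem gives $g_i(y,\xi)=g_i(\xi)$ almost everywhere.

Now \eqref{radon} reduces to \eqref{laplace}. Differentiating at $0$ in the same way shows that the difference of two bounded solutions of \eqref{laplace} is orthogonal to all polynomials. So $g_i$ is unique and does not depend on the ultrafilter. This proves \eqref{limit2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Suppose that (b) holds. Lemma \ref{count}(a) and \eqref{gi} give $g_i=1$. Lemmas \ref{assemble} and \ref{monsep} then give \eqref{limit}, and $\theta_i>0$ follows as in the proof of Theorem \ref{th1}.

Suppose that (a) holds. Let $V(\x)=\sum_i\vartheta_i(\x)e^{-x_i}$, and let $V_I$ be the same function for the components in $I\subset\{1,\ldots,d\}$. Decomposing according to the last exceedance, and using Lemma \ref{weights} and \eqref{pair}, we find
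\[
\lim_{n\to\infty}n\PP(\text{there is an exceedance }(k,i)\text{ with }1\le k\le m)=\sum_{k=0}^{m-1}\sum_{i=1}^de^{-x_i}\PP(\mathcal E_{i,k}(\x)).
\]
Divided by $m$, the right side tends to $V(\x)$. It follows that $V_I\le V\le V_I+\sum_{j\notin I}e^{-x_j}$. Letting $x_j\to\infty$ for $j\notin I$ shows that \eqref{limit} holds for every subfamily of components.

If $\kl(\varrho^{(i)})<1$, there is a subsequence along which $\kappa(\varrho^{(i)})$ exists and is less than one. Along it, Theorem \ref{th3} with $d=1$ gives $\kappa(\varrho^{(i)})\theta_i=\theta_i$, which contradicts $\theta_i>0$. So $\kappa(\varrho^{(i)})=1$ for all $i$, and \eqref{growth} holds.

Suppose that \eqref{C} fails. Along a subsequence there are $i\ne j$ and lags $s_n$ such that $|s_n|\to\infty$, $|s_n|\le n$ and $\delta_{ij}(s_n,n)$ is bounded. Take an ultrafilter containing this subsequence, and let $x_i=x_j=0$. By \eqref{pair}, $n\pi_n(\rho_{ij}(s_n,n))$ is bounded away from zero. So \eqref{far} forces $|s_n|<l_n$ eventually. The triangle inequality and \eqref{growth} give $\delta_{ij}(s)=\infty$ for every fixed $s$. Therefore
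\begin{equation}\label{product}
V_{\{i,j\}}=V_{\{i\}}+V_{\{j\}} .
\end{equation}

Let $Z_n\le N_n^{(i)}$ count the $k\in[1,n]$ for which $(k,i)$ and $(k+s_n,j)$ are both exceedances. By Lemma \ref{count}(a), $U(N^{(i)})=\Lim\E N_n^{(i)}$. Additivity then gives $U(Z)=\Lim\E Z_n>0$, and so $p:=\Lim\PP(Z_n\ge1)>0$. Fix $q$. Since $s_n=o(n)$, with probability $1-o(1)$ each pair counted by $Z_n$ lies within one of the $q$ blocks. The expected number of blocks with exceedances of both components thus has $\Lim$ at least $p$. Apply \eqref{blocks} to $\{i\}$, $\{j\}$ and $\{i,j\}$, and let $q\to\infty$. We obtain $V_{\{i,j\}}\le V_{\{i\}}+V_{\{j\}}-p$, contrary to \eqref{product}.
\end{proof}

\begin{proof}[Verification of Example \ref{ex}]
In each case the correlations vanish beyond a lag $o(n)$, so \eqref{B} holds. The autocorrelations serve as the profiles.

i) Put $Y_n=B(\rho_nL)+(\rho_n-1+\alpha)L$. Lags $s\ge\lceil n^\alpha\rceil$ give nonpositive terms in \eqref{Dn}. For the other lags, use the bound on $\omega_r$ from the proof of Lemma \ref{bridge}, at the point $\rho_nL$. For a lower bound take $s=\lceil n^\alpha/L\rceil$. This gives
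\[
Y_n-\ln L-O_{\PP}(1)\le D_n(\varrho)\le Y_n^++O_{\PP}(1).
\]
Since $Y_n$ is normal with variance $2\rho_n(1-\rho_n)L$, we get $\kappa(\varrho)=\Phi(\tau)$.

ii) The points $v=L\varrho_n(s)$ fill $[0,L-\tau\sqrt L]$ with mesh at most $\ln2$. For $v>0$ the term of \eqref{Dn} is $B(v)-\tau\sqrt L$. Hence $\kappa(\varrho)=\PP(\sqrt2\max\beta<\tau)=1-e^{-\tau^2}$.

iii) Here $\delta_{12}(0)=\sigma^2/4$, and \eqref{C} holds. Each $\xi^{(i)}$ has a single nonzero coordinate, which we write as $\sigma G-\sigma^2/2$. By i),
\[
\kappa\bigl((1-w)\varrho^{(1)}+w\varrho^{(2)}\bigr)=\Phi(\tau_1+w\sigma),\qquad0\le w\le1.
\]
So \eqref{laplace} is solved by $g_1=1_{\{G>-\tau_1\}}$ and $g_2=1_{\{G<\tau_2\}}$. The sum in \eqref{limit2} becomes
\[
\Phi(\tau_1)e^{-x_1}+\E\bigl[(e^{-x_2}-e^{\sigma G-\sigma^2/2-x_1})^+;G<\tau_2\bigr].
\]
The stated form follows from $\Phi(\tau_1)=\E[e^{\sigma G-\sigma^2/2};G<\tau_2]$.
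\end{proof}

\section*{References}
\begin{itemize}
\itemindent -.35in

\item[] A. Alban, A. Bovier, A. Gros and L. Hartung (2024). From 1 to infinity: the log-correction for the maximum of variable-speed branching Brownian motion. arXiv:2405.03580.

\item[] B. Beranger, S.A. Padoan, Y. Xu and S.A. Sisson (2019). Extremal properties of the multivariate extended skew-normal distribution, Part B. {\it Statist. Probab. Lett.} {\bf 147}, 105--114.

\item[] A. Bovier and L. Hartung (2015). Variable speed branching Brownian motion 1. Extremal processes in the weak correlation regime. {\it ALEA} {\bf 12}, 261--291.

\item[] A. Bovier and L. Hartung (2020). From 1 to 6: a finer analysis of perturbed branching Brownian motion. {\it Comm. Pure Appl. Math.} {\bf 73}, 1490--1525.

\item[] A. Bovier and I. Kurkova (2004). Derrida's generalised random energy models 1: models with finitely many hierarchies. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 40}, 439--480.

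\item[] M. Bramson (1978). Maximal displacement of branching Brownian motion. {\it Comm. Pure Appl. Math.} {\bf 31}, 531--581.

\item[] J. Ding, R. Roy and O. Zeitouni (2017). Convergence of the centered maximum of log-correlated Gaussian fields. {\it Ann. Probab.} {\bf 45}, 3886--3928.

\item[] J. Ding and O. Zeitouni (2014). Extreme values for two-dimensional discrete Gaussian free field. {\it Ann. Probab.} {\bf 42}, 1480--1515.

\item[] A. Ehrhard (1983). Sym\'etrisation dans l'espace de Gauss. {\it Math. Scand.} {\bf 53}, 281--301.

\item[] M. Fels and L. Hartung (2019). Extremes of the 2d scale-inhomogeneous discrete Gaussian free field: convergence of the maximum in the regime of weak correlations. arXiv:1912.13184.

\item[] J.P. French and R.A. Davis (2013). The asymptotic distribution of the maxima of a Gaussian random field on a lattice. {\it Extremes} {\bf 16}, 1--26.

\item[] E. Hashorva, L. Peng and Z. Weng (2015). Maxima of a triangular array of multivariate Gaussian sequence. {\it Statist. Probab. Lett.} {\bf 103}, 62--72. arXiv:1402.5607.

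\item[] E. Hashorva and Z. Weng (2013). Limit laws for extremes of dependent stationary Gaussian arrays. {\it Statist. Probab. Lett.} {\bf 83}, 320--330.

\item[] J. Heiny, T. Jiang, T. Pham and Y. Qi (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306.

\item[] T. Hsing, J. H\"usler and R.-D. Reiss (1996). The extremes of a triangular array of normal random variables. {\it Ann. Appl. Probab.} {\bf 6}, 671--686.

\item[] J. H\"usler and R.-D. Reiss (1989). Maxima of normal random vectors: between independence and complete dependence. {\it Statist. Probab. Lett.} {\bf 7}, 283--286.

\item[] J.-P. Kahane (1985). Sur le chaos multiplicatif. {\it Ann. Sci. Math. Qu\'ebec} {\bf 9}, 105--150.

\item[] M.R. Leadbetter, G. Lindgren and H. Rootz\'en (1983). {\it Extremes and Related Properties of Random Sequences and Processes.} Springer, New York.

\item[] J. Li and S. Muirhead (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

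\item[] G.L. O'Brien (1987). Extreme values for stationary and Markov sequences. {\it Ann. Probab.} {\bf 15}, 281--291.

\item[] S. Vijaykumar (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.

\end{itemize}
\end{document}
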